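# Calibrated for How Long?

Claude

*Autonomous unpublished manuscript*

## The Horizon Law of Conformal Prediction Under Policy Shift

### Abstract

Occupancy ratios remove the curse of horizon from off-policy estimation of means. We determine how far they remove it from distribution-free prediction. A fixed world model forecasts an $H$-step outcome under a deployment law $Q$, and calibration uses $n$ episodes from a collection law $P$. For the rollout error $G$ of an arbitrary nonlinear model we prove
$$
\mathbb E_Q\|G\|\le 2\,\mathbb E_P L_b+b\,(3+2\sqrt D)\qquad\text{for every }b>0 .
$$
Here $L_b$ is an episode score computed from one-step occupancy ratios, and $D$ is a sum of one-step $\chi^2$ divergences. No ratios are multiplied and no mixing is assumed. The inequality gives prediction sets with finite-sample coverage. For unbiased forecasts and ratios bounded above and below, their radius is $O(H^{3/4})$ from only $H^{1/4}$ episodes. This is optimal. On a broad family of systems, the shortest valid interval has expected length of order
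$$
\sqrt H+\frac Hn+\min\Big\{H^{3/4},\frac{H}{\sqrt{\log n}}\Big\}
$$
at every sample size, even if the calibrator knows both occupancy laws and holds a correct simulator. The on-policy length $\sqrt H$ therefore requires exponentially many episodes. We also construct tubes that cover all lead times jointly, and we determine the cost of ratio error up to a logarithmic factor.

## 1 Introduction

A planner acts on a rollout, so its uncertainty must be calibrated over the whole rollout. The calibration data usually come from another policy.

Mittal and Gupta (2026) treat one step of this problem. When two policies share the dynamics, the likelihood ratio of a transition is the state–action occupancy ratio. Weighted conformal prediction (Tibshirani et al., 2019) then transports one-step coverage. Joint trajectory coverage lies outside their guarantees.

The two direct extensions both fail at long horizons. Weighting whole episodes multiplies $H$ propensity ratios. For policies that differ at every step, the test episode then typically outweighs the calibration sample unless $n$ is exponential in $H$. Adding one-step guarantees avoids the product but ignores cancellation. It gives a radius of order $H$ for an error whose true size may be $\sqrt H$.

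We show that one-step ratios can certify cancellation. Run backward along a source episode, accumulate the occupancy-weighted residuals in a ball of radius $b$, and record how much overflows. Under deployment, the part that does not overflow splits into a forward martingale and a backward martingale. For an unbiased model the overflow is of order $H/b$ and the martingales are of order $b\sqrt H$. Balancing them gives $H^{3/4}$ (Result 5).

We then show that no method does better. A system can correlate its noise over a whole deployment episode while looking independent under collection, with both occupancy laws unchanged. The upper and lower bounds meet in four regimes (Result 11).

| Source episodes | Optimal length, up to constants |
|---|---|
| $n\le H^{1/4}$ | $H/n$ |
| $H^{1/4}\le n\le e^{\sqrt H}$ | $H^{3/4}$ |
| $e^{\sqrt H}\le n\le e^{H}$ | $H/\sqrt{\log n}$ |
| $n\ge e^{H}$ | $\sqrt H$ |

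The exponent $3/4$ needs overlap in both directions. For a deterministic deployment policy, polynomially many episodes may yield only $H/\sqrt{\log H}$ (Result 12).

## 2 One-step ratios control a trajectory sum

States and actions take values in standard Borel spaces. A *system* consists of an initial law and transition kernels $K_t(\mathrm ds'\mid s,a)$. Markov policies $\pi^P$ and $\pi^Q$ give laws $P$ and $Q$ for the episode $(S_1,A_1,\dots,S_{H+1})$. Write $Z_t=(S_t,A_t,S_{t+1})$.

Let $P_t,Q_t$ be the laws of $(S_t,A_t)$, assume $Q_t\ll P_t$, and set $w_t=\mathrm dQ_t/\mathrm dP_t$. Since the kernel is shared, $w_t$ is also the likelihood ratio of $Z_t$. Let $v_t$ be the likelihood ratio of $S_t$, so $v_1=1$. Define
$$
D_t=\chi^2(P_t\|Q_t)=\mathbb E_P\frac{(1-w_t)^2}{w_t},\qquad D=\sum_{t=1}^H D_t .
$$
If $D<\infty$, then $w_t>0$ holds $P$-almost surely. If $w_t\ge1/W$ for all $t$, then $D\le WH$.

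### 2.1 Rollout error is additive

Let $\phi(S_{H+1})$ be the target, with values in a separable Hilbert space. Let $f_t(s)$ be the model's forecast of it from state $s$ at time $t$ under $\pi^Q$, with $f_{H+1}=\phi$. The rollout error is a sum of forecast revisions:
$$
G=\phi(S_{H+1})-f_1(S_1)=\sum_{t=1}^H r_t(Z_t),\qquad r_t=f_{t+1}(S_{t+1})-f_t(S_t).
$$
This holds for every model. To predict a return, set $f_{H+1}=0$ and add the reward to $r_t$. A bound $\|G\|\le\widehat R$ gives a prediction ball around $f_1(S_1)$.

From now on the $r_t$ are arbitrary known functions with $\|r_t\|\le1$. The *bias* of the model is
$$
\beta=\sum_t\mathbb E_Q\big\|\mathbb E_Q[r_t\mid S_t]\big\| .
$$
It vanishes when the forecasts are the true conditional means. Bias will affect the size of our sets but not their validity.

### 2.2 A change of measure without products

The next two statements use only that $w_tr_t$ is bounded.

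**Lemma 1 (Forward–backward identity).** *Suppose $D<\infty$. Let $T_1,\dots,T_H$ be bounded functions of the episode and $T_{H+1}=0$. Put $o_t=w_tr_t+T_{t+1}-T_t$, $V_t=\mathbb E_P[T_t\mid S_t]$, and*
$$
F_t=\frac{\mathbb E_P[T_t\mid Z_t]}{w_t}-\frac{V_t}{v_t},\qquad
B_t=\frac{V_{t+1}}{v_{t+1}}-\frac{\mathbb E_P[T_{t+1}\mid Z_t]}{w_t}.
$$
*Then, $Q$-almost surely,*
$$
G=V_1+\sum_tF_t+\sum_tB_t+\sum_t\frac{\mathbb E_P[o_t\mid Z_t]}{w_t}. \tag{1}
$$
*Under $Q$, the $F_t$ are martingale differences, and the $B_t$ are martingale differences in reversed time.*

*Proof.* Condition the definition of $o_t$ on $Z_t$ under $P$ and divide by $w_t$:
$$
r_t=F_t+B_t+\frac{V_t}{v_t}-\frac{V_{t+1}}{v_{t+1}}+\frac{\mathbb E_P[o_t\mid Z_t]}{w_t}.
$$
This is an identity between functions of $Z_t$, so it also holds under $Q$. Summing gives (1).

Let $S$ be either $S_t$ or $S_{t+1}$, with likelihood ratio $v$. For bounded $g$,
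$$
\mathbb E_Q[g(Z_t)/w_t\mid S]=\mathbb E_P[g(Z_t)\mid S]/v(S).
$$
Indeed, multiplying either side by a bounded $\psi(S)$ and taking $\mathbb E_Q$ gives $\mathbb E_P[g\psi]$. Hence $\mathbb E_Q[F_t\mid S_t]=0$ and $\mathbb E_Q[B_t\mid S_{t+1}]=0$. By the Markov property of $Q$, the first conditioning may include the whole past and the second the whole future. ∎

Let $\Pi_b$ be projection onto the centered ball of radius $b$. For a sequence $x=(x_1,\dots,x_H)$, define the *overflow* $L_b(x)$ by
$$
T_{H+1}=0,\qquad T_t=\Pi_b(x_t+T_{t+1}),\qquad o_t=x_t+T_{t+1}-T_t,\qquad L_b(x)=\sum_t\|o_t\|. \tag{2}
$$
Since $T_{t+1}$ lies in the ball, $\|o_t\|\le\|x_t\|$.

**Proposition 2 (Trajectory transport inequality).** *For $x_t=w_tr_t$ and every $b>0$,*
$$
\mathbb E_Q\|G\|\le2\,\mathbb E_PL_b(x)+b\,(3+2\sqrt D).
$$

*Proof.* Assume $D<\infty$ and apply Lemma 1 to the recursion (2). Write $\lambda=\mathbb E_PL_b(x)$, and let a bar denote $\mathbb E_P[\,\cdot\mid Z_t]$. The first term of (1) has norm at most $b$. The last has expected norm at most $\lambda$.

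*Backward term.* The variable $T_{t+1}$ depends only on $Z_{t+1},\dots,Z_H$. The Markov property of $P$ gives $\mathbb E_P[T_{t+1}\mid Z_t]=V_{t+1}$, so $B_t=V_{t+1}(1/v_{t+1}-1/w_t)$. Since $1/v_{t+1}=\mathbb E_Q[1/w_t\mid S_{t+1}]$,
$$
\mathbb E_Q\|B_t\|^2\le b^2\,\mathbb E_Q(1/w_t-1)^2=b^2D_t .
$$
Orthogonality gives $\mathbb E_Q\|\sum_tB_t\|\le b\sqrt D$.

*Forward term.* The variable $F_t$ is $\bar T_t/w_t$ minus its $Q$-conditional mean given $S_t$. Therefore
$$
\mathbb E_Q\|F_t\|^2\le\mathbb E_Q\|\bar T_t/w_t-V_t\|^2=\mathbb E_P\|w_t^{-1/2}\bar T_t-w_t^{1/2}V_t\|^2 .
$$
The last vector differs from $\bar T_t-V_t$ by at most
$$
b|w_t^{-1/2}-1|+b|1-w_t^{1/2}|=b|w_t^{-1/2}-w_t^{1/2}|,
$$
whose mean square under $P$ is $b^2D_t$. Orthogonality and Minkowski's inequality give
$$
\mathbb E_Q\Big\|\sum_tF_t\Big\|\le\Big(\sum_t\mathbb E_P\|\bar T_t-V_t\|^2\Big)^{1/2}+b\sqrt D .
$$
To bound the sum, put $e_t=\mathbb E_P\|T_t-V_t\|^2$. We have
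$$
T_t-\bar T_t=(T_{t+1}-V_{t+1})-(o_t-\bar o_t).
$$
The vector $T_{t+1}-V_{t+1}$ has norm at most $2b$ and is orthogonal to $\bar o_t$ in $L^2(P)$. Thus
$$
e_t-\mathbb E_P\|\bar T_t-V_t\|^2=\mathbb E_P\|T_t-\bar T_t\|^2\ge e_{t+1}-4b\,\mathbb E_P\|o_t\| .
$$
Summing, with $e_1\le b^2$, yields $\sum_t\mathbb E_P\|\bar T_t-V_t\|^2\le b^2+4b\lambda\le(2b+\lambda)^2$. Adding the four terms of (1) proves the claim. ∎

Lemma 1 does not use the Markov property of $P$. If collection depends on history, as in teleoperation, then $\mathbb E_Q\|F_t\|^2$ and $\mathbb E_Q\|B_t\|^2$ are still at most $b^2\mathbb E_P[1/w_t]=b^2(1+D_t)$. Proposition 2 then holds with $H+D$ in place of $D$.

## 3 Calibrating the whole rollout

Calibration uses $n$ independent episodes from $P$. Coverage is taken over these episodes and an independent episode from $Q$. The first lemma is the exchangeability argument of conformal e-prediction (see Gauthier et al., 2025).

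**Lemma 3 (Calibration from a mean bound).** *Let $Y_1,\dots,Y_n$ be i.i.d. in $[0,M]$, with $M>0$. Let $X\ge0$ be independent of them, with $\mathbb EX\le\mathbb EY_1+c$ for some $c\ge0$. Then*
$$
\widehat R=\frac1\alpha\Big(c+\frac{Y_1+\dots+Y_n+M}{n+1}\Big)
$$
*satisfies $\mathbb P(X>\widehat R)\le\alpha$.*

*Proof.* Let $Y_{n+1}$ be a further independent copy. Markov's inequality given $\widehat R$, followed by exchangeability, gives
$$
\mathbb P(X>\widehat R)\le\mathbb E\frac{Y_{n+1}+c}{\widehat R}\le\alpha\,\mathbb E\frac{(n+1)(Y_{n+1}+c)}{\sum_{i\le n+1}(Y_i+c)}\le\alpha,
$$
with $0/0=0$. ∎

**Lemma 4 (Overflow of a near-martingale).** *If $x_t=m_t+d_t$ and the $m_t$ are martingale differences, then*
$$
\mathbb EL_b(x)\le3\sum_t\mathbb E\|d_t\|+\frac6b\sum_t\mathbb E\|m_t\|^2+\frac{3b}2 .
$$

*Proof.* Suppose $x_t=c_t-c_{t+1}+y_t$ with $\|c_t\|\le b/2$ and $c_{H+1}=0$. Then $E_t=T_t-c_t$ satisfies $E_{t+1}=E_t+o_t-y_t$ and $\|E_t\|\le3b/2$. Projection onto a ball gives $\langle T_t,o_t\rangle=b\|o_t\|$. Hence
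$$
\|E_{t+1}\|^2\ge\|E_t\|^2+b\|o_t\|-3b\|y_t\| .
$$
Since $E_{H+1}=0$, summing gives $L_b(x)\le3\sum_t\|y_t\|$.

To construct such a decomposition, cut time into runs. A run ends when the sum of its $m_t$ first has norm above $b/2$, or at time $H$. Let $-c_t$ be the sum of the $m_u$ that strictly precede $t$ in its run. Then $y_t=d_t$, except at the end of run $j$, where the run sum $M_j$ is added. We have
$$
\sum_j\|M_j\|\le\frac2b\sum_j\|M_j\|^2+\frac b2 .
$$
The event that $t$ belongs to run $j$ is determined before time $t$. Therefore $\sum_j\mathbb E\|M_j\|^2=\sum_t\mathbb E\|m_t\|^2$. ∎

**Result 5 (Rollout coverage from one-step ratios).** *Fix weights $\widehat w_t$ with values in $[0,W]$ and a radius $b>0$, independently of the calibration sample. Suppose $D\le\bar D<\infty$ and $\sum_t\mathbb E_P|w_t-\widehat w_t|\le\varepsilon$. Let $L^{(i)}$ be the overflow of $(\widehat w_tr_t)_t$ on source episode $i$, and set*
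$$
\widehat R=\frac1\alpha\Big(2\,\frac{\sum_iL^{(i)}+WH}{n+1}+b\big(3+2\sqrt{\bar D}\big)+\varepsilon\Big). \tag{3}
$$
*Then $\mathbb P(\|G\|\le\widehat R)\ge1-\alpha$. If also $w_t\le W$ and $b^2=WH/(1+\sqrt{\bar D})$, then*
$$
\alpha\,\mathbb E\widehat R\le18\sqrt{WH\big(1+\sqrt{\bar D}\big)}+\frac{2WH}n+6\beta+7\varepsilon. \tag{4}
$$

*Proof.* Apply Proposition 2 to $\tilde r_t=\widehat w_tr_t/w_t$. Since $\sum_t\mathbb E_Q\|r_t-\tilde r_t\|\le\varepsilon$, we obtain
$$
\mathbb E_Q\|G\|\le2\,\mathbb E_PL^{(1)}+b\big(3+2\sqrt{\bar D}\big)+\varepsilon .
$$
Lemma 3 with $Y_i=2L^{(i)}\le2WH$ gives coverage.

For the size bound, write $\widehat w_tr_t=m_t+d_t$ with $m_t=w_tr_t-\mathbb E_P[w_tr_t\mid S_t]$. The $m_t$ are $P$-martingale differences, and $\mathbb E_P\|m_t\|^2\le\mathbb E_Pw_t^2\le W$. Also $\mathbb E_P[w_tr_t\mid S_t]=v_t\mathbb E_Q[r_t\mid S_t]$, so $\sum_t\mathbb E_P\|d_t\|\le\beta+\varepsilon$. Lemma 4 gives
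$$
\alpha\,\mathbb E\widehat R\le\frac{12WH}b+b\big(6+2\sqrt{\bar D}\big)+\frac{2WH}n+6\beta+7\varepsilon .
$$
Substituting $b$ proves (4). ∎

With $\bar D=WH$ and $n\ge H^{1/4}$, the right side of (4) is $O(WH^{3/4}+\beta+\varepsilon)$. It does not depend on the dimension of the state or the target.

The ratios may be learned. Mittal and Gupta (2026, Proposition 5) bound $\mathbb E_P|w_t-\widehat w_t|$ by $(\rho\gamma)^{-1}\sqrt{\Delta/2}$ for a domain classifier with target prior $\rho$, values in $[\gamma,1-\gamma]$, and log-loss regret $\Delta$. A regret bound of order $H^{-1/2}$ at each time therefore preserves the rate.

### 3.1 Joint coverage of all lead times

A union bound over lead times needs a radius whose leading term is logarithmic in $1/\alpha$. We use the inequality of Pinelis (1994, Theorem 3.5): a Hilbert-valued martingale started at zero, with $m$ differences of norm at most $a$, reaches norm $y$ with probability at most $2\exp(-y^2/(2ma^2))$.

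**Proposition 6 (Trajectory tube).** *Suppose the ratios are known and $1/W\le w_t\le W$. For each $j\le H$, let $G_j$ be the error of the $j$-step forecast, with revisions of norm at most one. There are radii computed from the source episodes such that*
$$
\mathbb P\big(\|G_j\|\le\widehat R_j\text{ for all }j\le H\big)\ge1-\alpha .
$$
*If the forecasts have zero bias and $n\ge H^{5/4}/\alpha$, then $\mathbb E\widehat R_j\le CW^2j^{3/4}\log(2H/\alpha)$ for an absolute constant $C$.*

*Proof.* First take the single lead time $H$. Put $\ell=\lceil\sqrt H\rceil$ and $b=W\sqrt{8\ell\log(2H/\alpha)}$. Restart the recursion every $\ell$ steps:
$$
T_t=\Pi_b\big(w_tr_t+T_{t+1}\mathbf 1\{\ell\nmid t\}\big).
$$
Let $o_t'$ be the vector removed by this projection, and let $L'=\sum_t\|o'_t\|\le WH$. In Lemma 1 we then have $o_t=o'_t+T_{t+1}\mathbf 1\{\ell\mid t\}$.

In (1), the term $V_1$ and the restarts contribute at most $Wb(1+H/\ell)$. The differences $F_t$ and $B_t$ have norm at most $2Wb$. The term containing the $o'_t$ has expected norm at most $\mathbb E_PL'$. Apply Pinelis's inequality to each martingale at level $\alpha/4$, and Lemma 3 to the last term at level $\alpha/2$. This gives coverage $1-\alpha$ for
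$$
\widehat R=Wb\Big(1+\frac H\ell+4\sqrt{2H\log(8/\alpha)}\Big)+\frac2\alpha\cdot\frac{\sum_iL'^{(i)}+WH}{n+1}.
$$

With zero bias, the $w_tr_t$ are $P$-martingale differences bounded by $W$. A block between restarts overflows only if a suffix sum has norm above $b$. This requires a prefix sum of norm above $b/2$, which has probability at most $\alpha/H$. Hence $\mathbb E_PL'\le W\alpha$, and
$$
\mathbb E\widehat R\le CW^2H^{3/4}\log(2H/\alpha)+2WH/(\alpha n).
$$
Use this construction with horizon $j$ and level $\alpha/H$ for each $j$, and take a union bound. The last term becomes $2WjH/(\alpha n)\le2Wj^{3/4}$. ∎

### 3.2 Using very large samples

Importance weighting over blocks of length about $\log n$ gives a second bound. It needs no lower bound on $w_t$.

**Proposition 7 (Block weighting).** *Suppose the ratios $w_t\le W$ and the propensity ratios $u_t=\mathrm d\pi^Q_t/\mathrm d\pi^P_t$ are known, with $\mathbb E_P[u_t^2\mid S_t]\le1+\chi$ and $\chi>0$. For $n\ge2$ there is a radius with coverage at least $1-\alpha$ and*
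$$
\alpha\,\mathbb E\widehat R\le\beta+\sqrt H+2H\sqrt{\chi/\log n}+2W^2Hn^{-1/4}.
$$

*Proof.* Cut time into consecutive blocks of length $\ell=1+\lfloor\log n/(4\chi)\rfloor$, the last possibly shorter. There are $m\le1+4\chi H/\log n$ blocks. A block $I$ starting at $t_0$ has likelihood ratio $w_I=w_{t_0}\prod_{t\in I,\,t>t_0}u_t$, and
$$
\mathbb E_Pw_I^2\le W^2e^{\chi(\ell-1)}\le W^2n^{1/4}.
$$
Put $G_I=\sum_{t\in I}r_t$ and $Y=\sum_I\min(w_I,\sqrt n)\|G_I\|\le H\sqrt n$. Since $\mathbb E_P(w_I-\sqrt n)_+\le W^2n^{-1/4}$, we have $\mathbb E_Q\|G\|\le\mathbb E_PY+W^2Hn^{-1/4}$. Apply Lemma 3.

For the size bound, subtract the conditional means $\mathbb E_Q[r_t\mid S_t]$ and use orthogonality:
$$
\mathbb E_PY\le\sum_I\mathbb E_Q\|G_I\|\le\beta+\sum_I\sqrt{|I|}\le\beta+\sqrt{mH}. \qquad∎
$$

## 4 Hiding dependence from the collection policy

The lower bounds hold at each individual system $K^\star$ of the following form. Start from any controlled Markov process $S^0_t$, called the *base*, with policies that read only the base. The full state is $S_t=(S^0_t,\xi_t,U_t)$. The $\xi_t$ are fair signs and the $U_t$ are uniform on $[0,1)$, all independent of each other and of the base. The coordinate $U_t$ represents irrelevant detail, such as pixel noise. The residual is real and contains some noise:
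$$
r_t=r^0_t(S^0_t,A_t,S^0_{t+1})+\nu\,\xi_{t+1},\qquad\nu>0 .
$$
Write $G^0=\sum_tr^0_t$. We assume there are measurable action sets $E=E_t(s)$ such that, at every time and base state,
$$
\pi^P(E)-\pi^Q(E)\ge\eta>0,\qquad\pi^Q(E)\le\kappa. \tag{5}
$$
With $\kappa=1$, this says that the policies differ by at least $\eta$ in total variation.

For $\delta\in[0,\frac12]$, call a system *$\delta$-compatible* if each of its laws $P_t,Q_t$ has density in $[1-\delta,1+\delta]$ relative to the corresponding law under $K^\star$. A *rule* maps the source episodes, the test state $S_1$, and independent randomness to an interval for $G$. It is *$\delta$-valid* if its coverage is at least $1-\alpha$ in every $\delta$-compatible system. Define
$$
\mathcal R_\delta=\inf_{\delta\text{-valid rules}}\mathbb E_{K^\star}[\text{length}].
$$
A rule may be designed with full knowledge of $K^\star$. Thus $\mathcal R_0$ describes a calibrator that knows both policies and both occupancy laws, and has a simulator that happens to be correct.

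A rich state forces a valid rule to cope with hidden variables. Let $\mathcal F$ be a finite set, and let $\xi:\mathcal F\to\{\pm1\}$ take each value equally often. A *hidden process* starts at $h_1\in\mathcal F$, independent of the base. It draws $h_{t+1}$ from a kernel given $(t,h_t,S^0_t,A_t)$, independently of the base transition. The observed state is $(S^0_t,\xi(h_t),U_t)$, with independent uniform $U_t$.

**Lemma 8 (Validity extends to hidden processes).** *Suppose that, under each policy and given the base path, every $h_t$ has density in $[1-\delta,1+\delta]$ relative to the uniform law on $\mathcal F$. Then every $\delta$-valid rule has coverage at least $1-\alpha$ for the hidden process.*

*Proof.* Cut $[0,1)$ into $J$ equal cells, where $J$ is a multiple of $|\mathcal F|$. For each sign, split $\{1,\dots,J\}$ into equal classes indexed by the $h$ of that sign. Fix a permutation $\varpi$ of the cells. Encode $h_t$ by drawing an index $i_t$ uniformly from its class and then $U_t$ uniformly from cell $\varpi(i_t)$.

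The pair $(\xi_t,U_t)$ now determines $h_t$, so the encoded process is a Markov system. Given the base path, the density of $(\xi_t,U_t)$ relative to uniform equals that of $h_t$. The system is therefore $\delta$-compatible, and the rule covers in it.

Average over a uniform $\varpi$ shared by all $n+1$ episodes, and condition on all base and hidden paths. The $m=(n+1)(H+1)$ indices are distinct except with probability $m^2|\mathcal F|/J$. When they are distinct, their images under $\varpi$ are a sample without replacement. This is within total variation $m^2/J$ of an independent uniform sample. Let $J\to\infty$. ∎

Our hidden processes use a *dial* $\Theta_t\in\mathbb Z_{N\Lambda}$, cut into $N$ sectors of $\Lambda$ consecutive points. It starts uniformly and moves by increments $g_t\in\{-1,0,1\}$ that are independent of its start. We need three facts.

- **Escape.** Suppose each increment has conditional mean at least $\eta$, and $m\ge2\Lambda/\eta$. By Azuma–Hoeffding, $m$ consecutive increments sum to less than $\Lambda$ with probability at most $e^{-\eta^2m/8}$.
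- **Confinement.** Suppose the increments are martingale differences with variance at most $s^2$. By Doob's inequality, their partial sums have expected range at most $4s\sqrt H$. The start is uniform, so the expected number of sectors visited beyond the first is at most $4s\sqrt H/\Lambda$.
- **Anti-concentration.** Take a sum of $m$ independent fair signs with coefficients at least $a$. It falls in a given interval of length below $2a$ with probability at most $\binom m{\lfloor m/2\rfloor}2^{-m}\le m^{-1/2}$ (Erdős, 1945). For an interval of length $d$, the probability is therefore at most $(1+d/(2a))/\sqrt m$.

**Proposition 9 (Undetectable memory).** *For $\alpha\le1/4$ and $H\ge401$, with an absolute constant $c>0$,*
$$
\mathcal R_0\ge c\,\nu\Big(\sqrt H+\frac H{\sqrt{k_\star}}\Big),\qquad k_\star=\frac{\sqrt{\kappa H}}\eta+\frac{\log(nH)}{\eta^2}.
$$

*Proof.* Under $K^\star$, the signs $\xi_2,\dots,\xi_{H+1}$ are independent of the interval and of $G^0$. By anti-concentration, an interval of length at most $\nu\sqrt H/25$ covers with conditional probability at most $0.1$. A valid rule outputs such an interval with probability at most $0.35$. This proves the $\sqrt H$ term.

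For the second term, set $\Lambda=1+\lfloor60\sqrt{\kappa H}\rfloor$, $N=H+2$, and
$$
k=\Big\lceil\max\big\{2\Lambda/\eta,\ 8\eta^{-2}\log(10nH^2),\ 401\big\}\Big\rceil=O(k_\star).
$$
If $k>H$, the first term suffices. Assume $k\le H$.

*Construction.* The hidden state consists of the dial and an $N\times k$ table of signs, both initially uniform. At each step the columns of the table shift cyclically by one. The dial moves by
$$
g_t=\mathbf 1\{A_t\in E\}-\mathbf 1\{A'_t\in E\}, \tag{6}
$$
where $A'_t\sim\pi^Q_t(\cdot\mid S^0_t)$ is an independent draw. The output $\xi_t$ is the first entry in the row of the current sector. Equivalently, it is the entry of the initial table in that row and in column $t$ modulo $k$. Given the base path and increments, $h_t$ is a bijective image of $h_1$. It is therefore uniform, and Lemma 8 applies with $\delta=0$.

*Collection.* By (5), the increments have conditional mean at least $\eta$. An entry is read twice only if the dial occupies one sector at two times at least $k$ apart. Since $N\Lambda\ge H+\Lambda$, the increments between these times must then sum to less than $\Lambda$. By the escape bound, this happens in some source episode with probability at most $nH^2e^{-\eta^2k/8}\le0.1$. Otherwise the observed signs are independent and fair given the base and dial paths. The test state $S_1$ has the same law as under $K^\star$. Hence the input of the rule is within total variation $0.1$ of its law under $K^\star$.

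*Deployment.* The increments are martingale differences with variance at most $2\kappa$. By confinement, the dial leaves its first sector with probability at most $4\sqrt{2\kappa H}/\Lambda\le0.1$. If it stays, the noise has period $k$, and each entry of that row occurs at least $\lfloor H/k\rfloor\ge H/(2k)$ times in $G$.

Condition on the input of the rule and on the base and dial paths. The rule has seen only the entry $\xi_1$ of this row, so the other $k-1$ entries remain independent and fair. An interval of length at most $d=\nu H/(25\sqrt k)$ then covers with probability at most
$$
\frac{1+\sqrt k/25}{\sqrt{k-1}}\le0.1 .
$$

*Conclusion.* Let $q$ be the probability, for the hidden process, that the length is at most $d$. Validity gives $\frac34\le(1-q)+0.1+0.1$, so $q\le0.45$. Under $K^\star$ the same probability is at most $0.55$. The expected length is thus at least $0.45\,d$. ∎

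Two variants of the dial account for small samples and inexact ratios. Their proofs are in Appendix A.

**Proposition 10 (Few episodes and inexact ratios).** *Let $\alpha\le1/4$ and $H\ge H_0(\eta)$.*

*(a) If $n\le H^{1/4}$, then $\mathcal R_0\ge\nu H/(250n)$.*

*(b) For all $n$ and $\delta\le\frac12$, $\ \mathcal R_\delta\ge c(\eta)\,\nu\,\delta H/\sqrt{\log(nH)}$, where $c(\eta)>0$.*

## 5 The bounds meet at every sample size

**Result 11 (Horizon law).** *Let $K^\star$ be any system as in Section 4 with $|r_t|\le1$, $\beta=0$, and $1/W\le w_t\le W$. For $\alpha\le1/4$, $H\ge H_0(\eta)$, and every $n\ge2$,*
$$
\mathcal R_0\asymp\sqrt H+\frac Hn+\min\Big\{H^{3/4},\frac H{\sqrt{\log n}}\Big\}.
$$
*For every $\delta\le\frac12$,*
$$
\mathcal R_0+\frac{\delta H}{\sqrt{\log(nH)}}\ \lesssim\ \mathcal R_\delta\ \lesssim\ \mathcal R_0+H\min\Big\{\delta,\frac1{\sqrt{\log n}}\Big\}.
$$
*The constants depend only on $\alpha,\nu,\eta,W$.*

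*Proof.* For the lower bounds, use Proposition 9 with $\kappa=1$, which gives $k_\star\lesssim\sqrt H+\log n$. The term $H/n$ follows from Proposition 10(a) when $n\le H^{1/4}$, and is dominated by the minimum otherwise. Proposition 10(b) and $\mathcal R_\delta\ge\mathcal R_0$ give the lower bound on $\mathcal R_\delta$.

For the upper bounds, let $\widehat w_t$ be the ratio under $K^\star$. In a $\delta$-compatible system, the true ratio is within a factor $(1+\delta)/(1-\delta)\le3$ of $\widehat w_t$. Result 5 therefore gives a $\delta$-valid rule with $\bar D=3WH$ and $\varepsilon=4\delta H$. Its expected length under $K^\star$ is $O(H^{3/4}+H/n+\delta H)$.

Next, $u_t=w_t/v_t\le W^2$, so Proposition 7 applies with $\chi=W^2$. In a $\delta$-compatible system, the true block ratios are at most three times those computed from $\widehat w_t$. The second-moment bound on the computed ratios still holds. Tripling the radius thus gives a $\delta$-valid rule with expected length $O(\sqrt H+H/\sqrt{\log n})$.

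Use whichever rule has the smaller bound. The inequality $\min\{a+b,c\}\le\min\{a,c\}+\min\{b,c\}$ gives both displayed upper bounds. ∎

The dependence on $D$ in Result 5 is also sharp, from nearly equal policies to deterministic deployment.

**Result 12 (Fourth-root price of shift).** *Let the base have one state and two actions, and let $r_t=\xi_{t+1}$. Collection is uniform, and deployment takes the first action with probability $(1-\theta)/2$, where $\theta\in(0,1]$. Then $D=H\theta^2/(1-\theta^2)$. For $\alpha\le1/4$, $H\ge401$, and $n\ge H^2$,*
$$
\mathcal R_0\asymp\sqrt H\,\Big(1+\min\Big\{D^{1/4},\ \theta\sqrt{H/\log n}\Big\}\Big),
$$
*with constants depending only on $\alpha$.*

*Proof.* Here $w_t=u_t=1\pm\theta$, so we may take $W=2$ and $\chi=\theta^2$. Result 5 (when $\theta<1$) and Proposition 7 give the upper bound. For the lower bound, (5) holds with $\eta=\theta/2$ and $\kappa=(1-\theta)/2$. Then $k_\star\lesssim H/\sqrt D+\theta^{-2}\log n$, and Proposition 9 applies. ∎

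## 6 Relation to prior work

**Conformal prediction for rollouts.** Mittal and Gupta (2026) give one-step coverage under policy shift, with a penalty for ratio error. Kim et al. (2026) calibrate whole world-model rollouts when calibration and test trajectories are exchangeable. Bakhtiaridoust et al. (2026) propagate a one-step bound through a Lipschitz model. Result 5 and Proposition 6 allow the policy to change and still use cancellation between steps.

**Off-policy prediction of returns.** Zhang et al. (2023) and Foffano et al. (2023) construct conformal intervals by subsampling or weighting trajectories, which becomes costly at long horizons. Gan et al. (2025) weight short segments and complete them with a learned return distribution. Their coverage bound is asymptotic and includes the error of that distribution. We know of no earlier model-free finite-sample guarantee of size $H^{1-\Omega(1)}$ from polynomially many episodes on general state spaces, and of no matching lower bound.

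**Occupancy ratios.** Liu et al. (2018) use these ratios to avoid products of weights when estimating means. Van der Laan and Kallus (2026) learn discounted ratios from source data under realizability. The closest precedent for Proposition 2 is the change-of-trajectory-measure lemma of Jia et al. (2025), which gives $\mathbb E_QG^2\lesssim H^3W\,\mathbb E_PG^2$ for sums of state–action functions. It needs only an upper bound on the ratio. When $\mathbb E_PG^2$ is of order $H$, however, it does not improve on $|G|\le H$.

**Proof techniques.** Forward–backward martingale decompositions originate with Lyons and Zheng (1988). In Lemma 1 the decomposition is built under one law and its terms are martingales under another. Recursion (2) is a discrete Skorokhod reflection, and the energy argument in Lemma 4 is of the kind used by Tanaka (1979). Concealing structure by random relabeling is standard in lower bounds (Barber, 2020; Foster et al., 2022). The square-root gap between drift and diffusion on a cycle is familiar from lifted Markov chains (Chen et al., 1999).

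## 7 Discussion

Both bounds locate the same time scale. In the upper bound, the accumulator takes about $b^2\asymp\sqrt H$ steps to fill. In the lower bound, a sector must be wide enough to contain the deployment policy's own fluctuations, and the collection policy crosses it in about $\sqrt H$ steps. Source episodes can therefore certify cancellation within windows of length $\sqrt H$, but not between them. There are $\sqrt H$ windows, each contributing $H^{1/4}$.

Randomizing the deployment policy can make its forecasts easier to certify. In Result 12, a deterministic policy has optimal length $H/\sqrt{\log H}$ at polynomial sample sizes. Taking the other action with probability $p\le1/4$ gives length $O(H^{3/4}p^{-1/4})$.

Known propensities and bounded overlap do not by themselves give the gain. For fixed $\delta>0$ and polynomial $n$, Result 11 forces length at least of order $H/\sqrt{\log H}$. The rate $H^{3/4}$ requires occupancy ratios accurate to about $H^{-1/4}$, up to a logarithm.

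## 8 Limitations

Coverage is marginal and assumes shared Markov dynamics, a Markov deployment policy, and bounded forecast revisions. Result 5 needs valid bounds $\bar D$ and $\varepsilon$. The constants and the dependence on $\alpha$ are not optimized, so the explicit radii improve on the trivial radius only at long horizons. We report no experiments. The lower bounds use a rich state and do not apply to rules that assume a small tabular or parametric system. A logarithmic gap remains in the cost of ratio error.

## A Proof details

### A.1 Proof of Proposition 10(a)

*Construction.* Take $\Lambda=\lceil\sqrt H\rceil$ and $N=H+2$. Reverse the roles of the policies by setting $g_t=\mathbf 1\{A'_t\in E\}-\mathbf 1\{A_t\in E\}$ with $A'_t\sim\pi^P_t(\cdot\mid S^0_t)$.

At the start of an episode, each sector receives an independent uniform label in $\{1,\dots,100n\}$. It is *marked* if its label is $1$, which has probability $p=1/(100n)$. The hidden state also holds a fair sign $\varsigma$ fixed for the episode, and a fair sign redrawn at every step. The output is $\varsigma$ in a marked sector and the redrawn sign elsewhere. The hidden state is uniform given the base path, so Lemma 8 applies with $\delta=0$.

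*Collection.* By confinement, an episode visits at most five sectors on average. Some source episode meets a mark with probability at most $5np=0.05$. The input of the rule is therefore within total variation $0.05$ of its law under $K^\star$.

*Deployment.* Put $k=\lceil2\Lambda/\eta\rceil$. By the escape bound, no sector is occupied at more than $k$ times, except with probability $H^2e^{-\eta^2k/8}$. Let $M$ count the times in $\{2,\dots,H+1\}$ spent in marked sectors. Given such a dial path, $M$ has mean $pH$ and variance at most $pkH$. Since $n\le H^{1/4}$, Chebyshev's inequality bounds the conditional probability of $M<pH/2$ by
$$
\frac{4k}{pH}=O\big(\eta^{-1}H^{-1/4}\big).
$$
The first sector is marked with probability at most $0.01$. So for $H\ge H_0(\eta)$, with probability at least $0.95$, the first sector is unmarked and $M\ge pH/2$.

*Conclusion.* On this event, flipping $\varsigma$ in the test episode leaves the interval unchanged and moves $G$ by at least $\nu pH$. If $q$ is the probability that the length is below $\nu pH$, then $(q-0.05)/2\le\frac14$. Thus $q\le0.55$, and under $K^\star$ this probability is at most $0.6$. The expected length is at least $0.4\,\nu pH=\nu H/(250n)$. ∎

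### A.2 Proof of Proposition 10(b)

Let $k$ be the least odd integer above $10^4\eta^{-2}\log(nH)$. Put $\Lambda=\lfloor\eta k/2\rfloor\ge40\sqrt k$ and $N=\lceil k/\Lambda\rceil+1=O(1/\eta)$. Define
$$
\mu=\frac\delta3\cdot\frac H{2k}\cdot\frac1{2N}\sqrt{\frac k3}\ \ge\ \frac{c(\eta)\,\delta H}{\sqrt{\log(nH)}} .
$$
If $H<4k$ or $\mu<10\sqrt H$, the $\sqrt H$ term of Proposition 9 suffices. Assume neither holds.

*Construction.* We define two hidden processes, indexed by $\pm$. Cut the times $1,\dots,H+1$ into consecutive blocks of length $k$, numbered from zero. The hidden state consists of a dial, a sign $y$, and a tape $\tau\in\{\pm1\}^k$. Within a block the tape shifts cyclically and its entries are output in order. The first tape is uniform.

At the start of each block, draw the dial afresh. Draw $y$ with mean $\pm\delta/3$ if the dial is in sector zero, and with mean zero otherwise. The dial then makes $k$ moves (6), the last on the transition to the next block. If it ends in sector zero, set $y'=y$; otherwise let $y'$ be a fresh fair sign. The next tape is uniform among tapes with majority $y'$.

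Condition on the base path and increments, and let $d_j$ be the sum of the increments in block $j$. Since $N\Lambda\ge k+\Lambda$, the dial starts and ends that block in sector zero with probability
$$
q_j=\frac{(\Lambda-|d_j|)_+}{N\Lambda}.
$$
The tapes are conditionally independent, and tape $j+1$ has density $1\pm(\delta/3)q_j\operatorname{maj}(\tau)$ relative to uniform. The current dial and sign are independent of the current tape, and their joint density lies in $[1-\delta/3,1+\delta/3]$. The density of $h_t$ therefore lies in $[1-\delta,1+\delta]$, and Lemma 8 applies.

*Collection.* By the escape bound, with probability at least $0.9$ every $q_j$ vanishes in every source episode. The source signs are then independent and fair. So for either hidden process, the joint law of the interval and the test value $G^0$ is within total variation $0.1$ of its law under $K^\star$.

*Deployment.* There are at least $H/(2k)$ complete blocks after the first. Since $\mathbb E|d_j|\le\sqrt k\le\Lambda/40$, Markov's inequality shows that the corresponding $q_j$ average at least $1/(2N)$ with probability at least $0.95$.

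For a uniform tape, $\mathbb E|\sum_i\tau_i|\ge\sqrt{k/3}$, by Hölder's inequality and $\mathbb E(\sum_i\tau_i)^4\le3k^2$. On the preceding event, the conditional mean of $\sum_{t=2}^{H+1}\xi_t$ in the $+$ process is thus at least $\mu$. An incomplete last block adds a nonnegative amount.

The conditional variance is at most $H$. Indeed, the tapes are independent, and tilting by the odd function $\operatorname{maj}$ does not change the second moment of any partial sum. Chebyshev's inequality and $\mu\ge10\sqrt H$ give $G\ge G^0+\nu\mu/2$ with probability at least $0.91$.

*Conclusion.* By validity for the $+$ process, the upper endpoint is at least $G^0+\nu\mu/2$ with probability at least $0.66$. Under $K^\star$ this probability is at least $0.56$. The $-$ process gives the same bound for the event that the lower endpoint is at most $G^0-\nu\mu/2$. Both events occur under $K^\star$ with probability at least $0.12$, so $\mathcal R_\delta\ge0.12\,\nu\mu$. ∎

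## B Algorithm

**Overflow calibration.** The inputs are the forecasts $f_t$, the weights $\widehat w_t\le W$, the bounds $\bar D$ and $\varepsilon$, the level $\alpha$, and $n$ source episodes.

1. Set $b=\sqrt{WH/(1+\sqrt{\bar D})}$.
2. On each source episode, compute the forecast revisions $r_t$ and set $x_t=\widehat w_tr_t$.
3. Run recursion (2) backward along each episode and record its overflow.
4. Compute $\widehat R$ from (3).
5. For a deployment state $S_1$, return the ball of radius $\widehat R$ around $f_1(S_1)$.
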